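# Forward-Only Training Exhausts Its Own Effective Perturbations: A Sharp Freezing Transition for Spiking Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A spiking neuron trained by forward passes can learn only from perturbations that flip a spike. Qin et al. (2026) observed that these *effective perturbations* die out during coordinate-wise zeroth-order (ZO) training, and linked the failure to gradient variance. This work asks when training uses up its effective perturbations, and how much it has learned by then. For a neuron with random binary inputs, we prove that there is a point of no return: once few examples lie near the threshold, the weights are trapped forever, whatever the labels. For a task with informative and distracting inputs, we find the exact answer. Training halts with error $\Phi(-\sqrt{2\ln\max(\alpha,1)})$, where $\alpha$ is an explicit rescaled sample size. For $\alpha\le1$ nothing is learned. This failure persists with full batches and tiny steps. Larger steps, or training in a suitable subspace, remove it.

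## 1. Introduction

Forward-only learning in a spiking neural network (SNN) has two requirements: *1) Some perturbations must change the loss. 2) Such perturbations must remain available until the task is learned.* A smooth network meets both away from stationary points. A spiking neuron responds to a small perturbation only on examples whose membrane potential is close to the threshold.

Qin et al. (2026) measured the proportion of effective perturbations while training an SNN with coordinate-wise gradient estimation (CGE), and saw it collapse. They analyzed the variance of the Heaviside activation and proposed subspace-based zeroth-order (SZO) training as a remedy.

However, variance leaves out a feedback loop. Each update pushes the examples that produced it away from the threshold. Training continues only if the same update brings enough new examples toward the threshold. We determine when it does. Our contributions are as follows.

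- We show that a neuron with $d$ random inputs is trapped once fewer than order $d/\ln n$ of its $n$ training examples are near the threshold. This holds for all labels, initial weights and batch orders.
- For a planted task, we determine the critical sample size with its constant, and the final error on both sides of it. The answer does not depend on the batch order.
- For small full-batch steps, we compute how the number of effective examples falls during training.
- We prove that SZO learns the task in a regime where full-space CGE stays at chance.

Convergence theorems for ZO methods, including that of Qin et al., bound the gradient of a smoothed loss, which does not say how accurate the final model is. Finite-sample results for the related straight-through estimator give sufficient sample sizes (Jeong et al., 2025). We know of no earlier sharp threshold for the exhaustion of the learning signal in either setting. Appendix A discusses related work, and Appendices B–E contain the proofs.

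## 2. Preliminaries

### 2.1. Spiking Neuron

We use one time step, as in the experiment that motivates the question. An example has centered spike inputs $x\in\{\pm1\}^{K+d}$ and a label $y\in\{\pm1\}$. Section 3 takes $K=0$.

Let $I$ be the membrane potential that the example produces before training, and let $w$ be the change in the weights, so $w_0=0$. The neuron fires when $I+\langle w,x\rangle>V_{th}$. With $u=yx$ and $z=y(I-V_{th})$, the margin is

$$m(w)=z+\langle w,u\rangle .$$

The loss is $\mathbb I(m\le0)$. We write $\mathcal L_{\mathcal B}$ for its average over a batch $\mathcal B$ of size $B$, and $\mathrm{err}(w)$ for its expectation on a new example. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### 2.2. Zeroth-Order Optimization

Given orthonormal directions $p_j$, a perturbation scale $\mu$ and a learning rate $\eta$, the update is

$$w_{t+1}=w_t-\eta\sum_j\frac{\mathcal L_{\mathcal B_t}(w_t+\mu p_j)-\mathcal L_{\mathcal B_t}(w_t-\mu p_j)}{2\mu}\,p_j .\tag{1}$$

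CGE uses the standard basis (Chen et al., 2024). SZO-CGE uses a basis of a $k$-dimensional subspace. A perturbation is *effective* if it changes the batch loss.

## 3. Analysis on the Loss of Effective Perturbations

For every real $a$,

$$\mathbb I(m+\mu a\le0)-\mathbb I(m-\mu a\le0)=-\operatorname{sign}(a)\,\mathbb I(-\mu|a|<m\le\mu|a|).\tag{2}$$

The coordinates of $u_i$ are $\pm1$, so CGE is exactly

$$w_{t+1}=w_t+\frac{\Delta}{d}\sum_{i\in\mathcal B_t}\mathbb I(-\mu<m_i(w_t)\le\mu)\,u_i,\qquad \Delta=\frac{\eta d}{2\mu B}.\tag{3}$$

We call $(-\mu,\mu]$ the *window*, and call an example *effective* when its margin lies in the window. Each effective example in the batch receives a *kick* of size $\Delta$. The neuron is *frozen* if no training example is effective. In that state no coordinate perturbation is effective on any batch.

More generally, a *windowed path* is a sequence $w_t=d^{-1}\sum_i b_i(t)u_i$ with $b(0)=0$ and $0\le b_i(t+1)-b_i(t)\le\Delta$, where $b_i$ may increase only if $|m_i(w_t)|\le\mu$.

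**Theorem 3.1** (Point of no return). *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, and let $x_1,\dots,x_n$ be independent and uniform on $\{\pm1\}^d$. With probability at least $1-1/n$, the following holds for all integers $1\le s\le cd/\ln n$, all labels, all initial margins, all $\mu,\Delta>0$ and all windowed paths.*

*If at most $s/2$ examples have $|z_i|\le3\mu+\Delta$, then at most $s$ examples are ever effective, and for all $t$,*

$$\sum_i b_i(t)\le2s(2\mu+\Delta),\qquad \|w_t\|\le3(2\mu+\Delta)\sqrt{s/d}.$$

*In particular, CGE then freezes in finite time if every example appears in infinitely many batches.*

The initial margins may depend on the data, so the theorem applies to pretrained weights and from any moment of training onward.

It also covers nonnegative surrogate gradients supported on $[-\mu,\mu]$. It covers hidden neurons of a two-layer binary classifier too, provided the readout weights keep their signs and the loss is nonincreasing in the signed output. In each case an example pushes the neuron in one fixed direction, and only near the threshold.

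## 4. Theoretical Analysis of the Freezing Transition

To locate the transition exactly, we specify a task.

**Assumption 4.1** (Task). The examples are i.i.d. The first $K$ inputs equal the label, and the other $d$ are uniform signs independent of it. Thus $u=(\mathbf 1_K,\xi)$ with $\xi$ uniform on $\{\pm1\}^d$. The initial margin has one of two forms:

- (a) $z\sim\mathcal N(0,1)$ independently of $\xi$, which models current from synapses that are not trained.
- (b) $z=\langle v^0,\xi\rangle$ for a fixed unit vector of initial weights with $\|v^0\|_\infty=o(\mu)$.

Define

$$N_*=\frac dK,\qquad D=\Delta\left\lceil\frac{2\mu}{\Delta}\right\rceil .$$

The quantity $D$ is the total kick needed to carry an example across the window.

**Assumption 4.2** (Regime). The batch sequence is fixed independently of the data and contains every example infinitely often. As $n\to\infty$:

1. $K/\ln^2n\to\infty$, $N_*/\ln n\to\infty$ and $\mu\to0$.
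2. $\Delta\ge n^{-10}$, and $2\mu/\Delta$ tends to infinity or to a positive non-integer.
3. $\dfrac{nD}{\sqrt{2\pi}\,N_*}\to\alpha\in(0,\infty)$.

Both $n\ll d$ and $n\gg d$ are allowed. For example, $K\asymp\ln^3n$ and $\mu=n^{-1/4}$ give $d\asymp n^{3/4}\ln^3n$. The task is easy throughout this regime: since $nK^2/d\to\infty$, a large multiple of the Hebbian vector $\sum_iu_i$ has vanishing error.

**Theorem 4.3** (Freezing transition). *Under Assumptions 4.1 and 4.2, CGE freezes in finite time with probability tending to one. Its final training and test errors both converge in probability to*

$$\Phi(-S_*),\qquad S_*=\sqrt{2\ln\max(\alpha,1)} .$$

To see the mechanism, let $S$ be the sum of the informative weights, which adds to every margin. An example kicked across the window advances $S$ by $D/N_*$. This brings about

$$R(S)=\frac{nD\,\varphi(S)}{N_*}=\alpha e^{-S^2/2}+o(1)$$

new examples into the window. Training continues while $R>1$.

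The proof must also control the interference between examples through the distracting inputs. This interference depends on the whole history, and over a complete run it need not be small compared with $\mu$.

The next result describes the collapse while it is under way. Let $N_t$ be the number of effective examples at step $t$.

**Theorem 4.4** (Deficit of effective examples). *Suppose also that $\alpha>1$, that batches are full, and that $\Delta=o(\mu)$. For each $\varepsilon>0$, with probability tending to one,*

$$N_t=2\mu n\,\varphi(S_t)-N_*+o(N_*)$$

*uniformly over the steps with $\varepsilon\le S_t\le S_*-\varepsilon$.*

The first term is the number of effective examples in a held-out sample of size $n$. The training set therefore has $N_*$ fewer, and it freezes when the held-out count falls to $N_*$.

**Proposition 4.5** (A subspace prevents early freezing). *Under Assumptions 4.1 and 4.2, fix $k$ and $\rho>0$. Let $P=[p_1,\dots,p_k]$ have orthonormal columns, be independent of the sample, and satisfy $\|P^\top(\mathbf 1_K,0)\|\ge\rho\sqrt K$. Then, for every $\alpha>0$, SZO-CGE satisfies $\limsup_{t\to\infty}\mathrm{err}(w_t)\to0$ in probability.*

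## 5. Discussion on Forward-Only On-Chip Learning

Within this model, the results have four consequences.

**(1) Removing sampling noise does not help.** With full batches and small steps, training is deterministic given the data. It still ends at chance when $\alpha\le1$. The relevant quantity is $N_*=\operatorname{tr}\operatorname{Cov}(u)/\|\mathbb Eu\|^2$, which is the gradient noise scale of McCandlish et al. (2018). The number of effective examples in the *whole dataset* must exceed it.

**(2) Larger steps do help.** For $\Delta>2\mu$ we have $D=\Delta$, so $\alpha$ is proportional to $\eta/B$. Suppose small steps give $\alpha=1/2$, and hence 50% error. On the same data, $\Delta=20\mu$ gives $\alpha=5$ and about 3.6% error. The dependence is not monotone: $\Delta=1.9\mu$ gives $D=3.8\mu$, while $\Delta=2.1\mu$ gives $D=2.1\mu$.

**(3) There is a critical perturbation scale.** Qin et al. argue that SNNs need a large $\mu$. For small steps, the critical value here is $\sqrt{\pi/2}\,d/(nK)$.

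**(4) A subspace changes the endpoint.** For $\alpha\le1$, full-space CGE ends with error tending to $1/2$ however long it runs. The error of SZO-CGE in Proposition 4.5 tends to zero.

## 6. Conclusion

CGE removes the examples on which its own learning signal depends. On a planted task this produces a sharp transition with an explicit learning curve.

**Limitations:** The results concern one neuron at one time step, without momentum or batch normalization. We do not claim that this mechanism alone explains the deep-network experiments of Qin et al. The exact constant requires $K\gg\ln^2n$. Gaussian perturbations have unbounded support and are not covered.

## A. Related Work

**Windowed learning rules.** Updating only on examples near the decision boundary is classical (Sklansky & Wassel, 1981). Mussmann & Liang (2018) relate such updates to descent on a smoothed zero-one loss, and observe that they can reach different local optima.

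**Straight-through training.** Yin et al. (2019) analyze the population dynamics, and Jeong et al. (2025) give finite-sample guarantees. Recent work exhibits failures on constructed datasets (*Threshold Kernels*, arXiv:2612.38260) and through the collapse of a layer in narrow deep networks (*What Does Straight-Through SGD Converge To?*, arXiv:2612.41547). Our failure occurs on random data and is created by training.

**Absorbing transitions.** Dynamics in which only active particles move are studied as random organization (Corté et al., 2008). Zhang & Martiniani (2024) connect them to SGD. Our balance between kicks and new arrivals is analogous to the cascade condition for integrate-and-fire networks of Delarue et al. (2015).

**Tools.** Lemma B.1 combines the classical dyadic decomposition of a triangular matrix (see Kwapień & Pełczyński, 1970) with the block decomposition of Candès et al. (2006).

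## B. Proof of Theorem 3.1

We use notation that also serves Section 4. Let $\xi_i$ be the last $d$ coordinates of $u_i$. Define $\Gamma_{ij}=\langle\xi_i,\xi_j\rangle/d$ for $i\ne j$, and $\Gamma_{ii}=0$. Put

$$S_t=\frac Kd\sum_ib_i(t),\qquad v_t=\frac1d\sum_ib_i(t)\xi_i,\qquad c(t)=\Gamma b(t).$$

Then

$$m_i(t)=z_i+S_t+b_i(t)+c_i(t),\tag{4}$$

and a new example has margin $z+S_t+\langle v_t,\xi\rangle$. In Theorem 3.1, $S_t=0$.

If $X$ is a $d\times r$ matrix of independent uniform signs, then with probability at least $1-2e^{-h^2}$,

$$\|X^\top X/d-I\|\le C\max(\epsilon,\epsilon^2),\qquad \epsilon=(\sqrt r+h)/\sqrt d$$

(Vershynin, 2018, Theorem 4.6.1). Take $h^2=4r\ln n$ and a union bound over subsets. With probability at least $1-1/n$, every principal submatrix of $\Gamma$ of order $r\le d/\ln n$ has norm at most $C_0\sqrt{r\ln n/d}$. Call this event $\mathcal E$. It is invariant under sign changes of the vectors $\xi_i$, so in Theorem 3.1 it does not depend on the labels.

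Fix an integer $1\le s\le d/(2\ln n)$ and put $\delta=7C_0\sqrt{s\ln n/d}$. For a time interval $[t_0,t_1]$, write

$$a=b(t_1)-b(t_0),\qquad c_i^*=\max_{t_0\le t\le t_1}|c_i(t)-c_i(t_0)| .$$

Sort the coordinates of $a$ in decreasing order and cut them into blocks $a^{(1)},a^{(2)},\dots$ of size $s$. Each entry of a later block is at most the mean of the preceding block. Hence

$$Q(a):=\sum_q\|a^{(q)}\|\le\|a^{(1)}\|+\|a\|_1/\sqrt s .\tag{5}$$

**Lemma B.1** (Interference along a monotone path). *On $\mathcal E$, every windowed path and time interval satisfy:*

1. *$\big(\sum_{i\in A}(c_i^*)^2\big)^{1/2}\le\delta Q(a)$ whenever $|A|\le s$.*
2. *$\|v_{t_1}-v_{t_0}\|\le\sqrt{(1+\delta)/d}\;Q(a)$.*
3. *$a_i\le2\mu+\Delta+2c_i^*$ for all $i$.*

*Proof.* For part 1, let $r_i$ attain the maximum defining $c_i^*$. By the triangle inequality, it suffices to bound the contribution of one block. Let $J$ be its support.

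For $j\in J$ and $\theta\in(0,1)$, let $\tau_j(\theta)$ be the first time at which $b_j-b_j(t_0)>\theta a_j$. Monotonicity gives

$$b_j(t)-b_j(t_0)=a_j\int_0^1\mathbb I(\tau_j(\theta)\le t)\,d\theta .$$

The contribution of the block is therefore $\int_0^1M_\theta a_J\,d\theta$, where

$$M_\theta=\big(\Gamma_{ij}\,\mathbb I(\tau_j(\theta)\le r_i)\big)_{i\in A,\,j\in J}.$$

List the rows and columns together in time order, with columns first in a tie. An entry is kept exactly when its column precedes its row. Halve this list recursively. Each kept entry belongs to exactly one piece whose first half contains its column and whose second half contains its row.

At depth $q$, these entries form full rectangles with disjoint rows and disjoint columns. Each rectangle lies in a principal submatrix of $\Gamma$ of order at most $\min(2s,4s2^{-q})$. Thus

$$\|M_\theta\|\le\sum_{q\ge0}C_0\sqrt{4s2^{-q}\ln n/d}\le\delta .$$

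For part 2, apply $\|\sum_ja_j\xi_j\|^2=d\,a^\top(I+\Gamma)a$ to each block and sum the norms.

For part 3, compare the first and last steps in the interval at which $i$ is kicked. Its margins at these steps differ by at most $2\mu$, and $S$ is nondecreasing. By (4), all its kicks except the last sum to at most $2\mu+2c_i^*$. ∎

*Proof of Theorem 3.1.* Choose $c\le1/2$ so that $\delta\le1/4$, and put $r=2\mu+\Delta$. Suppose at most $s$ examples have been kicked before step $t$. On $[0,t]$ we have $Q(a)=\|b(t)\|$, so Lemma B.1 gives

$$\|b(t)\|\le r\sqrt s+2\delta\|b(t)\| .$$

Hence $\|b(t)\|\le2r\sqrt s$.

Any $s$ or fewer examples now satisfy $\sum(c_i^*)^2\le sr^2/4$. So fewer than $s/2$ examples have $c_i^*>r$.

When an example first satisfies $|m_i|\le\mu$, it has $b_i=0$, and hence $|z_i|\le\mu+c_i^*$. Every example with $|m_i|\le\mu$ at some time in $[0,t]$ thus has $|z_i|\le3\mu+\Delta$ or $c_i^*>r$. There are at most $s$ such examples, which closes the induction.

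The two displayed bounds follow from Cauchy–Schwarz and part 2 of the lemma. For CGE every kick has size $\Delta$, so there are finitely many kicks. An example that was effective after the last one would eventually be kicked again. ∎

## C. Proof of Theorem 4.3

Take $s=\lceil N_*\rceil$. Assumption 4.2 gives

$$\Delta=O(\mu),\qquad n\mu\asymp s,\qquad \delta^2=O(\ln n/K)=o(1/\ln n).$$

We index only the steps that change $w$. Each raises $S$ by at least $\Delta/N_*\ge n^{-11}$. The *length* of an interval $[t_0,t_1]$ means $\ell=S_{t_1}-S_{t_0}$, so $\|a\|_1=N_*\ell$.

Fix $\Lambda=S_*+1$ and any constant $L$. All statements below hold for large $n$, on an event of probability tending to one. Error terms are uniform in time and may depend on $\Lambda$ and $L$.

Item 2 of Assumption 4.2 gives two rounding facts:

- A multiple of $\Delta$ that is at most $2\mu+\Delta+o(\mu)$ is at most $D+o(\mu)$.
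- For small fixed $\theta>0$, a multiple of $\Delta$ that is at least $2\mu(1-\theta)$ is at least $(1-2\theta)D$.

**Lemma C.1** (Interference is locally small). *On any interval of length $\ell$,*

$$Q(a)\le C\sqrt s\,(\mu+\ell),\qquad \|v_{t_1}-v_{t_0}\|\le C(\mu+\ell)/\sqrt K .\tag{6}$$

*For $\theta\ge\sqrt\delta$, at most $C\delta^2s/\theta^2$ examples have $c_i^*>\theta(\mu+\ell)$.*

*Proof.* By (5) and Lemma B.1, $Q(a)\le\sqrt s(2\mu+\Delta+\ell)+2\delta Q(a)$. This and part 2 of that lemma give (6).

If $M$ examples exceed the stated level, part 1 gives $\min(M,s)\theta^2\le C\delta^2s$. Since $C\delta^2/\theta^2<1$, the minimum equals $M$. ∎

On an interval of length $O(\mu)$, take $\theta=\sqrt\delta$. All but $o(s)$ examples then have $c_i^*\le\kappa$, for a deterministic $\kappa=o(\mu)$. We call these examples *regular*.

Call an example *fresh at $t$* if it was not effective at any time before $t$. Let $F_t(J)$ count the examples that are fresh at $t$ and have $m_i(t)\in J$.

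**Lemma C.2** (Supply of fresh examples). *For $S_t\le\Lambda$ and intervals $J\subset[-L\mu,L\mu]$,*

$$F_t(J)\le n\varphi(S_t)|J|+o(s).$$

*Equality holds up to $o(s)$ if $t=0$ or $J\subset(-\infty,-\mu]$.*

*Proof. Step 1: a new example.* For deterministic $S\in[0,\Lambda]$ and $\|v\|=o(1)$,

$$\Pr(z+S+\langle v,\xi\rangle\in J)=\varphi(S)|J|+o(\mu).\tag{7}$$

In case (a), condition on $\xi$ and use that $\varphi$ is Lipschitz.

In case (b), condition on the coordinates of $\xi$ at which $|v_j|>\|v^0\|_\infty$. On those coordinates $v^0+v$ has norm at most $2\|v\|=o(1)$. On the others it has norm $1+o(1)$ and entries at most $2\|v^0\|_\infty$ in absolute value. The Berry–Esseen error is therefore $o(\mu)$, which gives (7).

*Step 2: revealing the data.* Let $W_t$ be the set of pairs $(z,\xi)$ that are effective at one of $w_0,\dots,w_{t-1}$. Reveal an example only when it first becomes effective, and let $\mathcal F_t$ be the information revealed before time $t$.

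The batches are fixed, so $w_0,\dots,w_t$ are $\mathcal F_t$-measurable. By induction, given $\mathcal F_t$, the $n_t$ fresh examples are i.i.d. with the original law conditioned on $W_t^c$.

Let $\pi_t$ be the probability of $W_t^c$ under the original law. Given $\mathcal F_t$, each fresh example stays fresh independently with probability $\pi_{t+1}/\pi_t$. We can therefore generate the process from i.i.d. uniform variables $U_i$, keeping $i$ fresh while $U_i\le\pi_t$. The Glivenko–Cantelli theorem gives $\sup_t|n_t/n-\pi_t|=o(1)$.

*Step 3: the effect of conditioning.* Fix a history with $S_t\le\Lambda$ that satisfies the second bound in (6) on all subintervals. This condition is $\mathcal F_t$-measurable. Put $\epsilon=K^{-1/4}$.

Since $t\le\Lambda n^{11}$, Hoeffding's inequality and a union bound show that a new example satisfies

$$|\langle v_r-v_t,\xi\rangle|\le\epsilon(\mu+S_t-S_r)\quad\text{for all }r\le t,\tag{8}$$

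except with probability $O(n^{11})e^{-c\sqrt K}=o(\mu)$.

Under (8), an example with $z>1$ is never effective up to time $t$. Hence $\pi_t\ge0.1$ and $n_t/\pi_t=(1+o(1))n$.

Also under (8), an example with $m(t)\le-(1+\epsilon)\mu$ has $m(r)\le-\mu$ for all $r\le t$, so it lies outside $W_t$. Together with (7), this proves both claims for the conditional mean of $F_t(J)$. At $t=0$ there is no conditioning.

*Step 4: concentration.* Given $\mathcal F_t$, the count is binomial with mean $O(s)$. For fixed $\varepsilon>0$, it deviates from its mean by more than $\varepsilon s$ with probability at most $2e^{-c_\varepsilon s}$. Since $s/\ln n\to\infty$, we may take a union bound over $t$ and over intervals with endpoints in $\varepsilon\mu\mathbb Z$. Approximate general intervals by these, and let $\varepsilon\to0$. ∎

**Lemma C.3** (Examples available in an interval). *Suppose $[t_0,t_1]$ has length $\ell\le L\mu$ and $S_{t_1}\le\Lambda$. The number of examples that are effective at some time in it is at most*

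$$n\varphi(S_{t_0})(\ell+10\mu)+o(s).$$

*Proof.* Let $t'$ be the first time with $S_{t'}\ge S_{t_0}-8\mu$.

Consider an example that is fresh at $t'$, regular on $[t',t_1]$, and effective at some time in $[t',t_1]$. Applying (4) at its first effective time shows that

$$m_i(t')\in[-9\mu-\ell-\kappa,\ \mu+\kappa].$$

Lemma C.2, with a larger $L$, bounds the number of these examples as claimed.

It remains to count examples that are effective both at some $r<t'$ and at some $t\in[t_0,t_1]$. Put $g=S_{t_0}-S_r>8\mu$. By (4),

$$c_i(r)-c_i(t)\ge g-2\mu\ge3g/4 .$$

Group these examples according to $g\in(G/2,G]$, where $G=2^j\mu$ and $j\ge4$. Apply Lemma C.1 from the first time with $S\ge S_{t_0}-G$ until $t_1$. This interval has length at most $G+L\mu$, and each example in the group has $c_i^*\ge3G/16$ on it. So the group has $O(\delta^2s)$ members.

There are $O(\ln n)$ groups, and $\delta^2\ln n=o(1)$. ∎

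Taking $t_0=t_1$ gives $N_t=O(s)$. Each step with $S_t\le\Lambda$ therefore raises $S$ by at most $C_1\mu$.

*Proof of Theorem 4.3.* Fix $\varepsilon\in(0,1/3)$.

*Upper bound.* Choose $\gamma\in(0,1)$ with $R\le1-\gamma$ on $[S_*+\varepsilon,\Lambda]$. Suppose $S$ ever exceeds $S_*+2\varepsilon$. Let $t_0$ be the first time with $S\ge S_*+\varepsilon$, and $t_1$ the first time with $S\ge S_{t_0}+12\mu/\gamma$. Then $\ell\le(12/\gamma+C_1)\mu$ and $S_{t_1}\le\Lambda$.

A regular example has $a_i\le D+o(\mu)$, by Lemma B.1 and rounding. The other $o(s)$ examples contribute $o(s\mu)$ to $\|a\|_1$, by Cauchy–Schwarz and (6). Lemma C.3 gives

$$\ell=\|a\|_1/N_*\le(1-\gamma)(\ell+10\mu)+o(\mu).$$

This contradicts $\gamma\ell\ge12\mu$.

Hence $S\le S_*+2\varepsilon$ throughout, and there is a last iterate $w_T$. It is frozen, because every example appears in infinitely many batches.

*Lower bound.* Suppose $\alpha>1$ and $S_T\le S_*-\varepsilon$. Choose $\gamma>0$ with $R\ge1+\gamma$ on $[0,S_*-\varepsilon]$. Fix $\theta>0$ small enough for the rounding fact and for $(1+\gamma)(1-2\theta)>1$.

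Let $t_0$ be the first time with $S_{t_0}\ge S_T-\theta\mu$. Put

$$t'=\max(t_0-1,0),\qquad g=S_T-S_{t'}=O(\mu),\qquad J=(-\mu-g,\ -\mu-g+\theta\mu].$$

If $t_0\ge1$, then $g>\theta\mu$, so $J$ lies below the window. Otherwise $t'=0$. In both cases Lemma C.2 gives $F_{t'}(J)=n\varphi(S_{t'})\theta\mu+o(s)$, and none of these examples is kicked before step $t_0$.

Discard those that are not regular on $[t',T]$, and those within $\kappa$ of the left end of $J$. This removes $o(s)$ examples. Each remaining one satisfies

$$-\mu<m_i(T)\le-\mu+\theta\mu+\kappa+b_i(T).$$

The window is empty at time $T$, so $m_i(T)>\mu$. Hence $b_i(T)\ge2\mu(1-\theta)$, and by rounding $b_i(T)\ge(1-2\theta)D$. All these kicks occur at step $t_0$ or later. Therefore

$$\theta\mu\ge S_T-S_{t_0}\ge(1+\gamma)(1-2\theta)\theta\mu-o(\mu),$$

which is a contradiction.

*Errors.* We have shown that $S_T\to S_*$ in probability. By (6), $\|v_T\|=o(1)$, so $\mathrm{err}(w_T)\to\Phi(-S_*)$.

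Lemmas C.1 and B.1 on $[0,T]$ show that all but $o(n)$ examples have $c_i^*=o(1)$ and $b_i(T)=o(1)$. Their margins are $z_i+S_*+o(1)$, which gives the same limit for the training error. ∎

## D. Proof of Theorem 4.4

Put $A_t=N_t/N_*$ and $\psi(x)=x/(1+x)$. By Lemma C.3, $A_t\le C_2$. Define the clock

$$\tau_t=\sum_{r<t}\Delta(1+A_r).$$

Its increments are $o(\mu)$. At step $r$, the quantity $S+b_i$ grows by $\tau_{r+1}-\tau_r$ if example $i$ is effective, and by $\psi(A_r)(\tau_{r+1}-\tau_r)$ otherwise.

Choose $\gamma>0$ with $R\ge1+2\gamma$ on $[0,S_*-\varepsilon]$. Fix $t$ with $S_t\le S_*-\varepsilon$, and assume inductively that $A_r\ge\gamma$ for all $r<t$. Let $t^-$ be the first time with $\tau\ge\tau_t-2\mu$. We claim that

$$N_t=n\varphi(S_t)\big[S_t-S_{t^-}+(2\mu-\tau_t)_+\big]+o(s).\tag{9}$$

Let $t'$ be the first time with $S\ge S_t-8\mu$, so $t'\le t^-$. As in Lemma C.3, it suffices to count examples that are fresh at $t'$ and regular on $[t',t]$. For such an example,

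$$\tilde m_i(r)=m_i(t')+S_r-S_{t'}+b_i(r)$$

is within $\kappa$ of its margin. Measured by $\tau$, it moves at speed one on $(-\mu+\kappa,\mu-\kappa)$, and at speed at least $\psi(\gamma)$ everywhere. It therefore crosses the $\kappa$-neighborhood of either edge of the window in time $o(\mu)$, and the window itself in time $2\mu+o(\mu)$.

An example starting below the window reaches it when $S=S_{t'}-m_i(t')-\mu+o(\mu)$. Up to endpoint errors of size $o(\mu)$, it is effective at $t$ exactly when this value lies in $[S_{t^-},S_t]$. Lemma C.2 counts these examples and gives the first term of (9).

Now consider examples starting inside the window. If $t'>0$, they have all left by time $t$, and $\tau_t>2\mu$. If $t'=0$, they remain until $\tau=\mu-z_i+o(\mu)$, which gives the second term. Examples starting above $\mu+\kappa$ never enter. This proves (9).

We have $S_t-S_{t^-}=\sum_{r=t^-}^{t-1}\psi(A_r)(\tau_{r+1}-\tau_r)$ and $D=2\mu+o(\mu)$. So (9) says

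$$A_t=R(S_t)\,\bar\psi_t+o(1),$$

where $\bar\psi_t$ is an average of $\psi(A_r)$ over the last $2\mu$ units of $\tau$, with the value $1$ used for $\tau<0$. Since $(1+2\gamma)\psi(\gamma)>\gamma$, we get $A_t\ge\gamma$. This closes the induction.

Finally, let $S_t\ge\varepsilon$, so that $\tau_t/\mu\to\infty$. Put $G(x)=R(S_t)\psi(x)$. The value of $R(S)$ changes by $o(1)$ over $O(\mu)$ units of $\tau$. Iterating the last display a fixed number $j$ of times gives

$$G^{\circ j}(\gamma)-o(1)\le A_t\le G^{\circ j}(C_2)+o(1).$$

In the variable $1/x$, the map $G$ is affine with slope $1/R(S_t)\le1/(1+2\gamma)$. Its iterates therefore converge uniformly to the fixed point $R(S_t)-1$. Hence $A_t=R(S_t)-1+o(1)$. ∎

## E. Proof of Proposition 4.5

Condition on $P$. Write

$$h_{ij}=\langle p_j,u_i\rangle,\qquad g_j=\langle p_j,(\mathbf 1_K,0)\rangle,\qquad G=\max_j|g_j|\ge\rho\sqrt{K/k}.$$

By Hoeffding's inequality, with probability tending to one, $|h_{ij}-g_j|\le\zeta$ for all $i,j$, where $\zeta=2\sqrt{\ln n}=o(G)$.

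Put $\eta'=\eta/(2\mu B)$. By (1) and (2), an example in the batch contributes

$$\eta'\sum_j\operatorname{sign}(h_{ij})\,\mathbb I(-\mu|h_{ij}|<m_i\le\mu|h_{ij}|)\,p_j .$$

If this is nonzero, it includes an index $j$ that maximizes $|h_{ij}|$. For that index, $\operatorname{sign}(h_{ij})g_j\ge G-2\zeta$. For every other index, $\operatorname{sign}(h_{ij})g_j\ge-\zeta$.

Each nonzero contribution thus raises $S$ by at least $\eta'G/2$ and moves $w$ by at most $\eta'\sqrt k$. So $\|w_t\|\le2\sqrt k\,S_t/G$. When $S_t>0$, Chebyshev's inequality gives

$$\mathrm{err}(w_t)\le\frac{2(1+\|w_t\|^2)}{S_t^2}\le\frac2{S_t^2}+\frac{8k}{G^2}.$$

It remains to show that, for each fixed $\Lambda$, we have $\lim_tS_t>\Lambda$ with probability tending to one.

If this fails, there are finitely many nonzero contributions. Since $\max_j|h_{ij}|\ge1$, the final iterate has no training margin in $(-\mu,\mu]$. It also has $\|w\|=o(1)$, so by (7) the event $m(w)\in(-\mu,\mu]$ has probability at least $\mu\varphi(\Lambda)$.

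These events are slabs in the $k+1$ variables $(z,P^\top u)$, so they form a class of bounded VC dimension. By the ε-net theorem (Haussler & Welzl, 1987), with probability tending to one the sample meets every such slab of probability at least $C_k\ln n/n$. Since $n\mu/\ln n\to\infty$, this is a contradiction. ∎
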